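# High Dimensional Classification with Arbitrary Losses: Exact Distribution and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classifiers obtained by unregularized empirical risk minimization from $n$ samples of dimension $p$. For Gaussian mixtures, Mai and Liao described these classifiers asymptotically when the loss is smooth and convex. We derive their exact distribution for all $n>p\ge2$ and for every loss, convex or not, continuous or not. It follows that the classification error of the square loss is stochastically the smallest at every sample size. We then allow the informative direction of the data to have an arbitrary bounded density with positive mean and finite variance. For all but countably many limits of $p/n$, one scalar maximization problem describes every classifier of this family and gives the exact optimal performance of linearly equivariant classifiers.

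## 1. Introduction

A linear classifier assigns the label $\operatorname{sign}(\boldsymbol\beta^{\mathsf T}\mathbf x)$ to a feature vector $\mathbf x\in\mathbb R^p$. Empirical risk minimization selects $\boldsymbol\beta$ by minimizing a loss averaged over $n$ labelled samples. When $n$ and $p$ are comparable, the solution stays at a distance of order one from the ideal classifier, and this distance depends on the loss. One would like to know the distribution of the solution, and which loss is best.

For Gaussian mixtures, Theorem 1 of Mai & Liao (2019) states that the solution is, up to $o_P(1)$, a multiple of the ideal classifier plus a noise that is isotropic after whitening. Both coefficients are computed from the first two derivatives of a convex loss, and the square loss is asymptotically optimal in this class (see also Taheri et al., 2020a). Later work treats penalties (Mai & Liao, 2020; Mignacco et al., 2020), single-index models (Taheri et al., 2020b; Bellec, 2022) and non-Gaussian data (Mai & Liao, 2024; Yaakoubi et al., 2026), still under convexity.

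The non-convex results known to us are asymptotic. They either impose conditions on the landscape (Vilucchio et al., 2025; Montanari & Saeed, 2026) or follow particular algorithms (Montanari & Zhou, 2026; Liu et al., 2026). Finite-sample results are classical for linear discriminant analysis, which has a closed form (John, 1961; Das Gupta, 1965; Bodnar et al., 2017).

Our analysis does not use the optimality conditions of the problem. It uses only the fact that the training margins are determined by the column space of the data matrix. This subspace also underlies the clustering method of Davis et al. (2021), and rotational invariance was used to obtain the direction of the noise by El Karoui et al. (2013) and Zhao et al. (2022). Here we compute the whole conditional law given the subspace. The findings are as follows.

- For Gaussian mixtures, the conditional law of the solution is explicit for every loss and all $n>p\ge2$. It depends on three observable numbers. The description of Mai and Liao thereby extends to all losses, with error $O_P(n^{-1/2})$.
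- The square loss is optimal for Gaussian mixtures in finite samples, in the sense of stochastic dominance. Its classifier is the only optimal one, up to scale.
- For a non-Gaussian informative direction, we obtain the high dimensional description and the exact performance limit, without log-concavity. In particular, the bound of Taheri et al. (2020b) for convex losses holds for all losses under our assumptions.

Section 2 sets up the problem. Section 3 gives the exact distribution, Section 4 treats optimality, and Section 5 gives the high dimensional limit beyond Gaussian mixtures. The remaining proofs are in the Supplementary Material.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector and $\angle(\cdot,\cdot)\in[0,\pi]$ for angles. The letter $G$ denotes an independent standard normal variable, and $Q(x)=P(G>x)$.

The samples $(\mathbf x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ are i.i.d., and $n>p\ge2$ throughout. Let $\mathbf Z\in\mathbb R^{n\times p}$ have rows $y_i\mathbf x_i^{\mathsf T}$, and let $L\subset\mathbb R^n$ be its column space.

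**Assumption 1 (Data).** *For a positive definite $\mathbf C$ and a unit vector $\mathbf e$,*
$$y\mathbf x=\mathbf C^{1/2}(T\mathbf e+\mathbf g),$$
*where $T$ has a density $f$ and is independent of $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p-\mathbf e\mathbf e^{\mathsf T})$.*

The main example is the **Gaussian mixture** $\mathbf x\,|\,y\sim\mathcal N(y\boldsymbol\mu,\mathbf C)$ with $\boldsymbol\mu\ne\mathbf 0$. Its ideal classifier is $\boldsymbol\beta_*=2\mathbf C^{-1}\boldsymbol\mu$, and
$$s^2=\boldsymbol\mu^{\mathsf T}\mathbf C^{-1}\boldsymbol\mu,\qquad \mathbf e=\mathbf C^{-1/2}\boldsymbol\mu/s,\qquad T\sim\mathcal N(s,1).$$
Assumption 1 also covers mixtures with one non-Gaussian informative factor, and centered Gaussian features whose label is any random function of one linear form.

Decompose a classifier as $\mathbf C^{1/2}\boldsymbol\beta=a\mathbf e+b\mathbf u$, with $b\ge0$ and $\mathbf u\perp\mathbf e$ a unit vector. Its signal-to-noise ratio and classification error are
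$$S(\boldsymbol\beta)=a/b,\qquad \mathcal M(\boldsymbol\beta)=\mathbb E_T\,Q\big(S(\boldsymbol\beta)T\big).$$
The error decreases with $S$ whenever $f(x)\ge f(-x)$ for $x>0$. For the Gaussian mixture, $\mathcal M=Q(sS/\sqrt{1+S^2})$.

For an arbitrary function $\rho:\mathbb R\to\mathbb R$, consider
$$\min_{\boldsymbol\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho(y_i\mathbf x_i^{\mathsf T}\boldsymbol\beta)=\min_{\mathbf v\in L}\ \frac1n\sum_{i=1}^n\rho(v_i).\tag{1}$$
The right-hand side involves the data only through $L$. This suggests the following replacement for convexity and smoothness.

**Assumption 2 (Equivariance).** *The margin vector $\mathbf v=\mathbf Z\hat{\boldsymbol\beta}$ is a nonzero measurable function of $L$ and of a random seed $\omega$ independent of $\mathbf Z$.*

Equivalently, $\hat{\boldsymbol\beta}\neq\mathbf 0$ and $\hat{\boldsymbol\beta}(\mathbf Z\mathbf A,\omega)=\mathbf A^{-1}\hat{\boldsymbol\beta}(\mathbf Z,\omega)$ for invertible $\mathbf A$.

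A unique nonzero minimizer of (1) satisfies this automatically, whatever $\rho$ is. If there are several global or local minimizers, as for the 0–1 loss, any selection based on the margins and on $\omega$ is allowed. Some such restriction is needed, since every classifier minimizes a constant loss. Ensembles of minimizers, and losses tuned by cross-validation, are also covered.

The event that (1) has no nonzero minimizer is determined by $L$. On that event one may substitute any equivariant classifier, without affecting our conditional statements on its complement.

The square loss $\rho(x)=(x-1)^2$ gives $\hat{\boldsymbol\beta}_{\rm LS}$. Its margin vector $\mathbf v_{\rm LS}$ is the orthogonal projection of $\mathbf 1$ onto $L$.

## 3. Main Results and Improvements

Let $\mathbf t=\mathbf Z\mathbf C^{-1/2}\mathbf e\in L$ collect the $n$ unobserved values of $T$. Define
$$\phi=\angle(\mathbf v,\mathbf t),\qquad\phi_0=\angle(\mathbf v_{\rm LS},\mathbf t),\qquad\theta=\angle(\mathbf v,\mathbf v_{\rm LS}).$$
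The last angle is observable, since $\cos\theta=\mathbf 1^{\mathsf T}\mathbf v/(\|\mathbf v\|\|\mathbf v_{\rm LS}\|)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) Almost surely,*
$$\hat{\boldsymbol\beta}=\mathbf C^{-1/2}(a\mathbf e+b\mathbf u),\qquad b=\frac{\|\mathbf v\|\sin\phi}{\chi},\qquad a=\frac{\|\mathbf v\|\cos\phi+bN}{\|\mathbf t\|}.\tag{2}$$
*Here $\chi^2\sim\chi^2_{n-p+1}$, $N\sim\mathcal N(0,1)$, and $\mathbf u$ is uniform on the unit sphere of $\mathbf e^\perp$. These three variables are independent of each other and of $(\mathbf t,L,\omega)$.*

*(ii) Given $(L,\omega)$, the vector $\mathbf t$ has a density on $L$ proportional to*
$$\|\mathbf t\|^{n-p}\prod_{i=1}^nf(t_i).\tag{3}$$

*(iii) For the Gaussian mixture,*
$$\cos\phi=\cos\theta\cos\phi_0+\zeta\sin\theta\sin\phi_0.\tag{4}$$
*Given $(L,\omega)$, the variable $\zeta$ is distributed as one coordinate of a uniform unit vector of $\mathbb R^{p-1}$. It is conditionally independent of $(r,\phi_0)=(\|\mathbf t\|,\phi_0)$, whose density is proportional to*
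$$r^{n-1}(\sin\phi_0)^{p-2}\exp\big(-r^2/2+s\|\mathbf v_{\rm LS}\|\,r\cos\phi_0\big).$$

For the Gaussian mixture, the conditional law of $\hat{\boldsymbol\beta}$ thus depends on the loss and on $L$ only through $\|\mathbf v\|$, $\theta$ and $\|\mathbf v_{\rm LS}\|$.

To compare with Mai & Liao (2019), put $\gamma=p/n$ and
$$\nu^2=\frac{\|\mathbf v\|^2}{n},\qquad R^2=\frac{\|\mathbf v_{\rm LS}\|^2}{n},\qquad\hat s^2=\frac{(R^2-\gamma)_+}{1-R^2},\qquad\hat q=\frac{\hat s^2}{\hat s^2+\gamma}.$$

**Corollary 1.** *For the Gaussian mixture, let $\gamma$ and $s$ stay in compact subsets of $(0,1)$ and $(0,\infty)$. Define*
$$\tilde{\boldsymbol\beta}=\frac{\mathbf 1^{\mathsf T}\mathbf v}{2n(\hat s^2+\gamma)}\,\boldsymbol\beta_*+\nu\sqrt{\frac{1-\hat q\cos^2\theta}{1-\gamma}}\ \mathbf C^{-1/2}\mathbf u.$$
*Then, uniformly over $\mathbf C$ and over classifiers satisfying Assumption 2,*
$$\|\mathbf C^{1/2}(\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta})\|=\nu\,O_P(n^{-1/2}).$$

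Under the boundedness assumptions of Mai and Liao, $\nu=O_P(1)$. Corollary 1 therefore gives a description of the same form as theirs, with a rate, for every loss. Their bias-correcting factor can be replaced by $2n(\hat s^2+\gamma)/\mathbf 1^{\mathsf T}\mathbf v$, which needs no derivative of the loss.

## 4. Optimality

We now compare losses for the Gaussian mixture at fixed $n$ and $p$. By (2),
$$S(\hat{\boldsymbol\beta})=\frac{\chi\cot\phi+N}{\|\mathbf t\|}.\tag{5}$$
Fix $x\in\mathbb R$ and condition on $(L,\omega,\|\mathbf t\|,\chi,N)$. The event $S(\hat{\boldsymbol\beta})\ge x$ says that $\mathbf w=\mathbf t/\|\mathbf t\|$ lies in a cap of the unit sphere of $L$. This cap has center $\mathbf v/\|\mathbf v\|$ and angular radius $\operatorname{arccot}((x\|\mathbf t\|-N)/\chi)\in(0,\pi)$. By (3), the density of $\mathbf w$ is proportional to $\exp(s\|\mathbf t\|\,\mathbf v_{\rm LS}^{\mathsf T}\mathbf w)$. The probability of the cap therefore depends on its center only through $\theta$.

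To see that it decreases strictly with $\theta$, we use the standard reflection argument from spherical symmetrization. Let $D_1,D_2$ be caps of this radius, with centers satisfying $\mathbf v_{\rm LS}^{\mathsf T}\mathbf c_1>\mathbf v_{\rm LS}^{\mathsf T}\mathbf c_2$. Put $\mathbf d=(\mathbf c_1-\mathbf c_2)/\|\mathbf c_1-\mathbf c_2\|$.

Reflection in $\mathbf d^\perp$ maps $D_1\setminus D_2$, which has positive measure, onto $D_2\setminus D_1$. Each $\mathbf w\in D_1\setminus D_2$ has $\mathbf d^{\mathsf T}\mathbf w>0$. The reflection thus lowers $\mathbf v_{\rm LS}^{\mathsf T}\mathbf w$ by $2(\mathbf d^{\mathsf T}\mathbf w)(\mathbf d^{\mathsf T}\mathbf v_{\rm LS})>0$, and $D_1$ is strictly more probable than $D_2$.

Finally, the law of $(\|\mathbf t\|,\chi,N)$ given $(L,\omega)$ depends only on $\|\mathbf v_{\rm LS}\|$, and not on the classifier. Integrating over it proves the following.

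**Theorem 2.** *Consider the Gaussian mixture with $n>p\ge2$, and let $Q(s)<\varepsilon<Q(-s)$. There is a function $\Pi$, depending only on $n,p,s,\varepsilon$ and strictly decreasing in its first argument, such that every classifier satisfying Assumption 2 has*
$$P\big(\mathcal M(\hat{\boldsymbol\beta})\le\varepsilon\,\big|\,L,\omega\big)=\Pi(\theta,\|\mathbf v_{\rm LS}\|).$$
*Consequently,*
$$P\big(\mathcal M(\hat{\boldsymbol\beta}_{\rm LS})\le\varepsilon\big)\ge P\big(\mathcal M(\hat{\boldsymbol\beta})\le\varepsilon\big),\qquad\mathbb E\,\mathcal M(\hat{\boldsymbol\beta}_{\rm LS})\le\mathbb E\,\mathcal M(\hat{\boldsymbol\beta}).$$
*Both inequalities are strict unless $\hat{\boldsymbol\beta}$ is almost surely a positive multiple of $\hat{\boldsymbol\beta}_{\rm LS}$.*

No loss and no ensemble of losses improves on least squares, even by a term that vanishes asymptotically. The theorem also ranks the competitors. Given $(L,\omega)$, the classifier with the larger value of $\mathbf 1^{\mathsf T}\mathbf v/\|\mathbf v\|$ has the stochastically smaller error.

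## 5. Asymptotic Deterministic Description

For a general $f$, the law (3) has no rotational symmetry. We determine its behavior in high dimensions.

**Assumption 3 (Growth rate).** *The density $f$ is fixed and bounded, $\mathbb ET>0$, and $\tau^2=\mathbb ET^2<\infty$. Moreover, $p/n\to\gamma\in(0,1)$.*

Let $I(\lambda)$ be the mutual information between $T$ and $\sqrt\lambda\,T+G$, and set
$$\Psi(\lambda)=\frac{1-\gamma}{2}\log\Big(1+\frac{\tau^2\lambda}{1-\gamma}\Big)-I(\lambda),\qquad\lambda\ge0.$$
The role of $\mathbf v_{\rm LS}$ is now played by $\mathbf v_f=\mathbb E[\mathbf t/\|\mathbf t\|\mid L]$, which we replace by $\mathbf v_{\rm LS}$ if it vanishes. By (3), it is an explicit function of $f$ and the training set. Put $\theta_f=\angle(\mathbf v,\mathbf v_f)$.

**Theorem 3.** *Let Assumptions 1–3 hold. For all but countably many $\gamma$, the function $\Psi$ has a unique maximizer $\lambda_*$. Whenever it does, $\lambda_*>0$ and, with $q_*=\tau^2\lambda_*/(\tau^2\lambda_*+1-\gamma)$,*
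$$\left\|\frac{\mathbf C^{1/2}\hat{\boldsymbol\beta}}{\nu}-\frac{\sqrt{q_*}\cos\theta_f}{\tau}\,\mathbf e-\sqrt{\frac{1-q_*\cos^2\theta_f}{1-\gamma}}\ \mathbf u\right\|=o_P(1).$$
*In particular,*
$$S(\hat{\boldsymbol\beta})\le\sqrt{\lambda_*}+o_P(1),$$
*and $S(\hat{\boldsymbol\beta})\to\sqrt{\lambda_*}$ in probability if and only if $\theta_f\to0$ in probability. The equivariant classifier with margins $\mathbf v_f$ attains the bound.*

Let $\operatorname{mmse}(\lambda)=\mathbb E\operatorname{Var}(T\mid\sqrt\lambda\,T+G)$. Since $I'=\operatorname{mmse}/2$ (Guo et al., 2005), $\lambda_*$ solves
$$\frac1{\operatorname{mmse}(\lambda)}=\frac1{\tau^2}+\frac{\lambda}{1-\gamma}.\tag{6}$$
We do not assume that (6) has a single root. Theorem 3 identifies the root that governs the problem.

For centered Gaussian features, $\tau=1$. Put $\lambda=\sigma^{-2}$ and let $\mathcal I_\sigma$ be the Fisher information of $T+\sigma G$. Brown's identity $\operatorname{mmse}=\sigma^2(1-\sigma^2\mathcal I_\sigma)$ turns (6) into
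$$(1-\sigma^2\mathcal I_\sigma)^{-1}-\sigma^2=(1-\gamma)^{-1}.$$
Its smallest root is the quantity $\sigma_{\rm opt}$ of Taheri et al. (2020b, Theorem 3.1), who prove the limit $S\le1/\sigma_{\rm opt}$ for convex losses. As $\sqrt{\lambda_*}\le1/\sigma_{\rm opt}$, Theorem 3 extends that limit to all losses. It lowers the limit whenever the largest root of (6) does not maximize $\Psi$.

**Corollary 2.** *Under Assumptions 1 and 3, suppose that $\lambda_*$ is unique. Then $S(\hat{\boldsymbol\beta}_{\rm LS})\to\sqrt{\lambda_*}$ in probability if and only if $T$ is Gaussian.*

## 6. Conclusion

Conditioning on the column space of the data gives the exact law of an unregularized empirical risk minimizer, with no regularity assumption on the loss. For Gaussian mixtures, this settles the extension to non-smooth and non-convex losses raised by Mai & Liao (2019), and it makes the optimality of least squares a finite-sample theorem. For a non-Gaussian informative direction, it leads to the exact high dimensional limit of equivariant classification.

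Ridge and $\ell_1$ penalties break equivariance and are not covered. Our proofs also require the uninformative directions to be Gaussian. For non-Gaussian $f$, we do not claim that $\mathbf v_f$ can be computed efficiently or that a single loss attains $\lambda_*$.

# Supplementary Material

## A. Proofs of Theorem 1 and Corollary 1

Choose orthonormal coordinates in which $\mathbf e$ is the first basis vector. Then $\mathbf Z\mathbf C^{-1/2}=[\mathbf t,\mathbf G]$, where $\mathbf G$ is an $n\times(p-1)$ standard Gaussian matrix independent of $\mathbf t$. With $\mathbf w=\mathbf t/\|\mathbf t\|$, write
$$\mathbf G=\mathbf w\mathbf h^{\mathsf T}+\mathbf V\boldsymbol\Sigma^{1/2},$$
where the second term is the polar decomposition of $(\mathbf I-\mathbf w\mathbf w^{\mathsf T})\mathbf G$. Given $\mathbf t$, the following are independent:

- $\mathbf h\sim\mathcal N(\mathbf 0,\mathbf I_{p-1})$;
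- $\mathbf V$, a uniform orthonormal $(p-1)$-frame of $\mathbf t^\perp$;
- $\boldsymbol\Sigma$, a standard Wishart matrix of size $p-1$ with $n-1$ degrees of freedom.

Moreover, $L=\operatorname{span}(\mathbf t,\mathbf V)$.

**Part (ii).** Suppose first that $f$ is the standard normal density $\varphi$. Then $\|\mathbf t\|\sim\chi_n$ is independent of $(\mathbf w,L)$, and the law of $(\mathbf w,L)$ is invariant under orthogonal maps of $\mathbb R^n$. Given $L$, the vector $\mathbf w$ is therefore uniform on the unit sphere of $L$. Hence $\mathbf t$ has a density on $L$ proportional to $\|\mathbf t\|^{n-p}e^{-\|\mathbf t\|^2/2}$.

For general $f$, the joint law of $(\mathbf t,L)$ is reweighted by $\prod_if(t_i)/\varphi(t_i)$. Bayes' formula gives (3). Conditioning on the independent seed changes nothing.

**Part (i).** By (ii) and $p\ge2$, we have $\sin\phi>0$ almost surely. Projecting $\mathbf v=a\mathbf t+b\mathbf G\mathbf u$ on $\mathbf w$ and on $\mathbf V$ gives
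$$\|\mathbf v\|\cos\phi=a\|\mathbf t\|+b\,\mathbf h^{\mathsf T}\mathbf u,\qquad b\mathbf u=\|\mathbf v\|\sin\phi\ \boldsymbol\Sigma^{-1/2}\mathbf d,$$
where $\mathbf d=\mathbf V^{\mathsf T}\mathbf v/\|\mathbf V^{\mathsf T}\mathbf v\|$.

Condition on $(\mathbf t,L,\omega)$, which fixes $\mathbf v$. The frame $\mathbf V$ is then a uniform orthonormal basis of $L\cap\mathbf t^\perp$. So $\mathbf d$ is uniform on the sphere and independent of $(\boldsymbol\Sigma,\mathbf h)$. The vector $\boldsymbol\Sigma^{-1/2}\mathbf d$ is rotationally invariant, so its direction $\mathbf u$ is uniform and independent of its norm $1/\chi$.

For a standard Wishart matrix of size $j$ with $l\ge j$ degrees of freedom and an independent unit vector $\mathbf d$, one has $1/\mathbf d^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf d\sim\chi^2_{l-j+1}$ (Muirhead, 1982, Theorem 3.2.12). Hence $\chi^2\sim\chi^2_{n-p+1}$. Finally, $N=-\mathbf h^{\mathsf T}\mathbf u$ is standard normal given $(\mathbf t,L,\omega,\chi,\mathbf u)$. This proves (2).

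**Part (iii).** On $L$ we have $\mathbf 1^{\mathsf T}\mathbf t=\mathbf v_{\rm LS}^{\mathsf T}\mathbf t$. So (3) is proportional to
$$\|\mathbf t\|^{n-p}\exp(-\|\mathbf t\|^2/2+s\,\mathbf v_{\rm LS}^{\mathsf T}\mathbf t).$$
Polar coordinates about the axis $\mathbf v_{\rm LS}$ have volume element $r^{p-1}(\sin\phi_0)^{p-2}$. This gives the stated density. It also shows that the direction of the component of $\mathbf t$ in $L\cap\mathbf v_{\rm LS}^\perp$ is uniform and independent of $(r,\phi_0)$.

Let $\zeta$ be the inner product of this direction with the corresponding direction for $\mathbf v$, chosen arbitrarily if $\sin\theta=0$. Then (4) holds. ∎

**Proof of Corollary 1.** Since $\operatorname{span}\mathbf V$ is uniform in $\mathbf t^\perp$, for any $f$ we have
$$R^2=A+(1-A)B,\qquad\cos\phi_0=\frac{\mathbf 1^{\mathsf T}\mathbf w}{\sqrt n\,R},\tag{7}$$
where $A=(\mathbf 1^{\mathsf T}\mathbf w)^2/n$ and $B\sim\mathrm{Beta}(\frac{p-1}2,\frac{n-p}2)$.

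Write $\approx$ for equality up to $O_P(n^{-1/2})$. Chebyshev's inequality gives
$$\|\mathbf t\|^2/n\approx1+s^2,\quad\mathbf 1^{\mathsf T}\mathbf t/n\approx s,\quad B\approx\gamma,\quad\chi^2/n\approx1-\gamma,\quad\zeta\approx0.$$
The laws of these variables do not depend on the classifier or on $\mathbf C$. By (7), $R^2\approx(s^2+\gamma)/(1+s^2)$, so $\hat s^2\approx s^2$ and $\cos\phi_0\approx\sqrt{\hat q}$. By (4), $\cos\phi\approx\sqrt{\hat q}\cos\theta$.

With probability tending to one, $\hat q$ is bounded away from $1$. Thus (2) gives
$$\frac b\nu\approx\sqrt{\frac{1-\hat q\cos^2\theta}{1-\gamma}},\qquad\frac a\nu\approx\frac{s\cos\theta}{\sqrt{(s^2+\gamma)(1+s^2)}}\approx\frac{sR\cos\theta}{\hat s^2+\gamma}.$$
Conclude with $\nu R\cos\theta=\mathbf 1^{\mathsf T}\mathbf v/n$ and $\mathbf C^{1/2}\boldsymbol\beta_*=2s\mathbf e$. ∎

## B. Proofs of Theorem 3 and Corollary 2

We describe $L$ by linear constraints, which gives a negatively spiked Wishart model (see Bandeira et al., 2020). We bound its relative entropy from below by interpolation, in the manner of Guerra (2003), and from above by the cavity scheme of Aizenman et al. (2003). This pairing follows Lelarge & Miolane (2019), and adding measurements one at a time follows Reeves & Pfister (2019). Barbier et al. (2019) prove a related formula for generalized linear models with isotropic features and a known prior on the coefficients. None of these results is used below.

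### B.1. Setting

Rescaling $\mathbf t$ changes neither $(\mathbf w,L)$ nor $q_*$, so we take $\tau=1$ until Section B.4. The constant $c_0$ depends only on $f$ and may change from line to line. For $\delta\in(0,1)$, let
$$\Psi_\delta(\lambda)=\frac\delta2\log\Big(1+\frac\lambda\delta\Big)-I(\lambda),\qquad\Psi^*(\delta)=\max_{\lambda\ge0}\Psi_\delta(\lambda),\qquad k(q)=-\frac{q+\log(1-q)}2.$$
The function $k$ is increasing and strictly convex on $[0,1)$, and $k(1)=\infty$.

The function $I$ is continuous and satisfies
$$\tfrac12\log\lambda-c_0\le I(\lambda)\le\tfrac\lambda2\operatorname{Var}T.$$
The first bound holds because the density of $\sqrt\lambda\,T+G$ is at most $\|f\|_\infty/\sqrt\lambda$. The second follows from the Gaussian maximum entropy property. Since $\operatorname{Var}T<1$, the maximizers of $\Psi_\delta$ are positive. They are also bounded, locally uniformly in $\delta$. Hence $\Psi^*$ is continuous, and limits of maximizers are maximizers.

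Because $\partial_\delta\partial_\lambda\Psi_\delta>0$ for $\lambda>0$, every maximizer at $\delta$ is at most every maximizer at $\delta'>\delta$. The intervals spanned by the sets of maximizers thus have disjoint interiors, and the maximizer is unique for all but countably many $\delta$. At such a $\delta$, the envelope theorem gives
$$(\Psi^*)'(\delta)=k(q_*),\qquad q_*=\lambda_*/(\lambda_*+\delta).\tag{8}$$

Given $\mathbf t\in\mathbb R^n$, let $\mathbf h_1,\mathbf h_2,\dots$ be i.i.d. standard Gaussian vectors of $\mathbf t^\perp$. Let $\mathbf H_m$ have the first $m$ of them as rows. Define
$$\bar{\mathbf w}_{n,m}=\mathbb E[\mathbf w|\mathbf H_m],\qquad q_{n,m}=\|\bar{\mathbf w}_{n,m}\|^2,\qquad\boldsymbol\Gamma_{n,m}=\operatorname{Cov}(\mathbf w|\mathbf H_m).$$
For $0\le m\le n-1$, let $F_{n,m}$ be the relative entropy of $\mathbf H_m$ with respect to a standard Gaussian matrix.

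For $m=n-p$, the pair $(\mathbf t,\ker\mathbf H_m)$ has the law of $(\mathbf t,L)$. Given this pair, the polar factors of $\mathbf H_m^{\mathsf T}$ are a uniform orthonormal basis of $L^\perp$ and an independent Wishart matrix. Their law does not involve $\mathbf t$. Conditioning $\mathbf t$ on $\mathbf H_m$ is therefore the same as conditioning it on $L$.

Our goal is the following statement.

**Proposition 1.** *If $m/n\to\delta\in(0,1)$ and $\Psi_\delta$ has a unique maximizer, then $q_{n,m}\to q_*$ in probability and $\mathbb E\|\boldsymbol\Gamma_{n,m}\|\to0$.*

We also use, with an independent $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$,
$$\bar q_{n,m}(x)=\tfrac1n\,\mathbb E\big\|\mathbb E[\mathbf t\mid\mathbf H_m,\sqrt x\,\mathbf t+\mathbf g]\big\|^2\in[0,1].$$
This is nondecreasing in $m$ and in $x$. The law of large numbers gives $\mathbb E\|\mathbf t/\sqrt n-\mathbf w\|^2\to0$. Replacing $\mathbf t/\sqrt n$ by $\mathbf w$ as the estimated vector thus changes $\bar q_{n,m}(x)$ by $o(1)$, uniformly in $m$ and $x$.

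### B.2. Three lemmas

The first lemma is a variant of the pinning argument of Montanari (2008), in which the constraints themselves serve as side information.

**Lemma 1.** *There are $\varepsilon_n\to0$ such that, for all $m$,*
$$\mathbb ET\cdot\mathbb E\|\boldsymbol\Gamma_{n,m}\|\le\varepsilon_n+\sqrt{3(\mathbb Eq_{n,m+1}-\mathbb Eq_{n,m})}.$$

*Proof.* Let $\mathbf o=\mathbf 1/\sqrt n$ and $\varepsilon_n=\|\mathbf o^{\mathsf T}\mathbf w-\mathbb ET\|_{L^2}$, which tends to zero. Let $\mathbf d$ be an $\mathbf H_m$-measurable top unit eigenvector of $\boldsymbol\Gamma_{n,m}$. Put
$$X=\mathbf d^{\mathsf T}(\mathbf w-\bar{\mathbf w}_{n,m}),\qquad Y=-(\mathbf o^{\mathsf T}\mathbf h_{m+1})(\mathbf d^{\mathsf T}\mathbf h_{m+1}).$$
Then $\mathbb EX^2\le1$, $\mathbb EY^2\le3$ and $\mathbb E[Y|\mathbf t,\mathbf H_m]=(\mathbf o^{\mathsf T}\mathbf w)(\mathbf d^{\mathsf T}\mathbf w)-\mathbf o^{\mathsf T}\mathbf d$. Since $\mathbb E[X|\mathbf H_m]=0$,
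$$\mathbb E[XY]=\mathbb E[X(\mathbf o^{\mathsf T}\mathbf w)(\mathbf d^{\mathsf T}\mathbf w)]\ge\mathbb ET\cdot\mathbb E\|\boldsymbol\Gamma_{n,m}\|-\varepsilon_n.$$
Conditioning on $\mathbf H_{m+1}$ instead gives $\mathbb E[XY]=\mathbb E[Y\mathbf d^{\mathsf T}(\bar{\mathbf w}_{n,m+1}-\bar{\mathbf w}_{n,m})]$. Apply Cauchy–Schwarz and the orthogonality of martingale increments. ∎

**Lemma 2 (Leaving one sample out).** *For $1\le m\le n-1$,*
$$\bar q_{n,m}(0)\ge\bar q_{n-1,m-1}(0),\qquad F_{n,m}\le F_{n-1,m-1}+c_0+\tfrac12\log\tfrac nm,\qquad F_{n,m}\le c_0n.\tag{9}$$
*If $m/n\to\delta\in(0,1)$ and $\mathbb E\|\boldsymbol\Gamma_{n-1,m-1}\|\to0$, then*
$$F_{n,m}-F_{n-1,m-1}\le\mathbb E\,D(q_{n-1,m-1})+o(1),\tag{10}$$
*where $D(q)$ is the relative entropy of $\sqrt{\delta q}\,T+\sqrt{1-q}\,G$ with respect to $G$.*

*Proof.* **Change of variables.** Write $\mathbf t=(\mathbf t',t_n)$ and $\mathbf w'=\mathbf t'/\|\mathbf t'\|$. The space $\mathbf t^\perp$ is the orthogonal sum of $\mathbf t'^\perp\times\{0\}$ and the line spanned by the unit vector $\mathbf n=(t_n\mathbf w',-\|\mathbf t'\|)/\|\mathbf t\|$. Hence
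$$\mathbf H_m=[\mathbf H^0,\mathbf 0]+\boldsymbol\eta\mathbf n^{\mathsf T}.$$
Here the rows of $\mathbf H^0$ are standard Gaussian in $\mathbf t'^\perp$, and $\boldsymbol\eta\sim\mathcal N(\mathbf 0,\mathbf I_m)$ is independent of $(\mathbf t,\mathbf H^0)$.

The last column of $\mathbf H_m$ reveals $\boldsymbol\eta/\|\boldsymbol\eta\|$. Multiply on the left by an orthogonal matrix that depends only on this direction and sends it to the first basis vector. The result is
$$\begin{pmatrix}\boldsymbol\ell^{\mathsf T}&-\varrho\\\mathbf H'&\mathbf 0\end{pmatrix},\qquad\boldsymbol\ell=\xi\mathbf w'+\mathbf h',\qquad(\varrho,\xi)=\frac{\|\boldsymbol\eta\|}{\|\mathbf t\|}\,(\|\mathbf t'\|,t_n).$$
Given $(\mathbf t,\boldsymbol\eta)$, the vector $\mathbf h'$ and the $m-1$ rows of $\mathbf H'$ are i.i.d. standard Gaussian in $\mathbf t'^\perp$. So $(\mathbf t',\mathbf H')$ is the model of size $(n-1,m-1)$. By exchangeability, $\bar q_{n,m}(0)=\mathbb E(\mathbb E[t_1|\mathbf H_m])^2$. Since $\mathbf H'$ is a function of $\mathbf H_m$, the first inequality in (9) follows.

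Let $P_0$ be the law under which $(\mathbf t',\mathbf H')$ is unchanged, while $\varrho\sim\chi_m$ and $\boldsymbol\ell\sim\mathcal N(\mathbf 0,\mathbf I_{n-1})$ are independent of it and of each other. Under the true law, $(\varrho,\xi)$ has polar radius $\|\boldsymbol\eta\|\sim\chi_m$ and independent polar angle $\arctan(t_n/\|\mathbf t'\|)$. The density of the true law of $(\mathbf t',\mathbf H',\varrho,\boldsymbol\ell)$ with respect to $P_0$ is therefore
$$K=\sqrt{2\pi}\;rf(r\xi)\Big(1+\frac{\xi^2}{\varrho^2}\Big)^{m/2},\qquad r=\frac{\|\mathbf t'\|}\varrho,\quad\xi=\boldsymbol\ell^{\mathsf T}\mathbf w'.$$

Applied to a standard Gaussian matrix, the same change of variables gives a uniform direction, standard Gaussian $\mathbf H'$ and $\boldsymbol\ell$, and $\varrho\sim\chi_m$, all independent. The chain rule for relative entropy yields
$$F_{n,m}=F_{n-1,m-1}+\mathbb E_0[\Lambda\log\Lambda],\qquad\Lambda=\mathbb E_0[K\mid\mathbf H',\varrho,\boldsymbol\ell].\tag{11}$$

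**Integrability.** Under the true law,
$$\log K\le c_0+\log\frac{\|\mathbf t\|}{\|\boldsymbol\eta\|}+\frac m2\log\Big(1+\frac{t_n^2}{\|\mathbf t'\|^2}\Big).\tag{12}$$
The middle term has mean at most $c_0+\frac12\log(n/m)$. The last term is at most $nt_n^2/\|\mathbf t'\|^2$. Boundedness of $f$ and the volume of a ball give $P(\|\mathbf t'\|\le x\sqrt n)\le(c_0x)^{n-1}$, so $n/\|\mathbf t'\|^2$ is bounded in $L^2$ for $n\ge6$. For smaller $n$, the last term is integrable because $\mathbb E\big|\log|T|\big|<\infty$.

By Jensen's inequality, $\mathbb E_0[\Lambda\log\Lambda]\le\mathbb E\log K$. This proves the second inequality in (9). Iterating it gives $F_{n,m}\le c_0m+\frac12\log\binom nm$, and hence the third.

When $m/n\to\delta$, (12) also shows that $\log^+K$ is uniformly integrable under the true law. Indeed, $\mathbb E[\|\mathbf t\|^2/\|\boldsymbol\eta\|^2]=n/(m-2)$ is bounded, and $t_n^2$ has a fixed integrable law and is independent of $\mathbf t'$.

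**Limit of the density.** Let $\kappa(x)=\sqrt{2\pi/\delta}\,f(x/\sqrt\delta)\,e^{x^2/2}$ be the density of $\sqrt\delta\,T$ with respect to $\mathcal N(0,1)$. Under $P_0$, the variable $\xi$ is standard normal and independent of $(r,\varrho)$. Also $r\to\delta^{-1/2}$ and $\varrho^2/m\to1$ in probability. Dilations are continuous on $L^1(\mathbb R)$, so $K-\kappa(\xi)\to0$ in $P_0$-probability. Both variables have mean one, and Scheffé's lemma gives $\mathbb E_0|K-\kappa(\xi)|\to0$.

Let $\pi$ be the law of $\mathbf w'$ given $\mathbf H'$, with mean $\bar{\mathbf w}$, covariance $\boldsymbol\Gamma$ and $q=\|\bar{\mathbf w}\|^2$. Define
$$\mathcal A\psi=\int\psi(\boldsymbol\ell^{\mathsf T}\mathbf x)\,\pi(d\mathbf x),\qquad\mathcal B\psi=\mathbb E_G\,\psi\big(\boldsymbol\ell^{\mathsf T}\bar{\mathbf w}+\sqrt{1-q}\,G\big).$$
Both are contractions from $L^1(\mathcal N(0,1))$ to $L^1(P_0)$, and we have shown that $\mathbb E_0|\Lambda-\mathcal A\kappa|\to0$.

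We compare $\mathcal A$ and $\mathcal B$ by a second moment computation in the spirit of Diaconis & Freedman (1984). Let $\psi_j$ be the normalized Hermite polynomial of degree $j$, and let $\mathbf x,\mathbf x'$ be independent draws from $\pi$. Mehler's formula gives
$$\mathbb E_0[(\mathcal A\psi_j-\mathcal B\psi_j)^2\mid\mathbf H']=\mathbb E_\pi(\mathbf x^{\mathsf T}\mathbf x')^j-2\,\mathbb E_\pi(\mathbf x^{\mathsf T}\bar{\mathbf w})^j+q^j\le3j\,\mathbb E_\pi|\mathbf x^{\mathsf T}\mathbf x'-q|.$$
Moreover,
$$\mathbb E_\pi(\mathbf x^{\mathsf T}\mathbf x'-q)^2=\operatorname{tr}\boldsymbol\Gamma^2+2\bar{\mathbf w}^{\mathsf T}\boldsymbol\Gamma\bar{\mathbf w}\le2\|\boldsymbol\Gamma\|.$$
Polynomials are dense in $L^1(\mathcal N(0,1))$, so $\mathbb E_0|\mathcal A\kappa-\mathcal B\kappa|\to0$. Hence $\mathbb E_0|\Lambda-\mathcal B\kappa|\to0$.

As a function of the coordinate of $\boldsymbol\ell$ along $\bar{\mathbf w}$, the variable $\mathcal B\kappa$ is the density of $\sqrt{\delta q}\,T+\sqrt{1-q}\,G$ with respect to $\mathcal N(0,1)$. This follows from the reversibility of the Ornstein–Uhlenbeck kernel. Therefore $\mathbb E_0[\mathcal B\kappa\log\mathcal B\kappa]=\mathbb ED(q)$.

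**Limit of the entropy.** For $M\ge1$, split
$$x\log x=x\log^+(x/M)+g_M(x),\qquad g_M(x)=x\log\min(x,M).$$
The first summand is convex, so $\mathbb E_0[\Lambda\log^+(\Lambda/M)]\le\mathbb E\log^+(K/M)$. By uniform integrability, this tends to zero as $M\to\infty$, uniformly in $n$.

The function $g_M$ is uniformly continuous on $[0,\infty)$ and is at most $x\log x$. The $L^1$ convergence thus gives $\mathbb E_0g_M(\Lambda)\le\mathbb ED(q)+o(1)$. Together with (11), this proves (10). ∎

**Lemma 3 (Adding constraints).** *For $j\ge1$ and $m+j\le n-1$,*
$$\mathbb E\,k(q_{n,m})\le(F_{n,m+j}-F_{n,m})/j.\tag{13}$$
*If $m/n\to\delta\in(0,1)$, then $\liminf F_{n,m}/n\ge\Psi^*(\delta)$.*

*Proof.* Let $\mathcal D$ be an observation that is independent of a new constraint $\mathbf h$ given $\mathbf t$, and put $q=\|\mathbb E[\mathbf w|\mathcal D]\|^2$. Given $\mathcal D$, the coordinate of $\mathbf h$ along $\mathbb E[\mathbf w|\mathcal D]$ has second moment $\sigma^2\le1-q$. Data processing and the Gaussian maximum entropy property give
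$$\mathrm{KL}\big(\mathrm{law}(\mathbf h|\mathcal D)\,\big\|\,\mathcal N(\mathbf 0,\mathbf I_n)\big)\ge\tfrac12(\sigma^2-1-\log\sigma^2)\ge k(q).\tag{14}$$
The chain rule gives (13) for $j=1$. The general case follows because $\mathbb Ek(q_{n,m})$ is nondecreasing in $m$, by Jensen's inequality.

Now let $F_j(x)$ be the relative entropy of $(\mathbf H_j,\sqrt x\,\mathbf t+\mathbf g)$ with respect to the standard Gaussian law. For a square-integrable vector observed in this channel, the derivative of the mutual information in $x$ is half the minimum mean-square error (Guo et al., 2005). Applying this given $\mathbf H_j$,
$$F_j(x)=F_{n,j}+\frac{nx}2-I(\mathbf t;\sqrt x\,\mathbf t+\mathbf g\mid\mathbf H_j)=F_{n,j}+\frac n2\int_0^x\bar q_{n,j}(x')\,dx'.\tag{15}$$

Fix $\lambda>0$ and put $\delta_n=m/n$. Minimizing over $q$ shows that
$$\delta_nk(q)-\frac{\lambda q}2\ge c_n:=\frac{\delta_n}2\log\Big(1+\frac\lambda{\delta_n}\Big)-\frac\lambda2.$$
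For $y\ge0$, let $x_j=y+\lambda(1-j/m)$. First lower $x_j$ to $x_{j+1}$ using (15), then add a constraint using (14). This gives
$$\delta_n\big[F_{j+1}(x_{j+1})-F_j(x_j)\big]\ge c_n-\frac\lambda2\big[\bar q_{n,j}(x_j)-\bar q_{n,j}(x_{j+1})\big]-o(1),$$
uniformly in $j<m$ and $y$.

Since $0\le\bar q_{n,j}\le1$, the last bracket has average at most $\lambda\sqrt n/m=o(1)$ over $y\in[0,n^{-1/2}]$. For such $y$, we also have $F_m(y)\le F_{n,m}+\sqrt n/2$ and $F_0(\lambda+y)\ge n(\lambda/2-I(\lambda))$. Summing over $j$ and averaging over $y$ yields $F_{n,m}\ge n\Psi_{\delta_n}(\lambda)-o(n)$. Maximize over $\lambda$. ∎

### B.3. Proof of Proposition 1

**Step 1: a recursion.** In Steps 1 and 2, $\delta\in(0,1)$ is arbitrary. Put $\lambda(q)=\delta q/(1-q)$. Computing the differential entropy of $\sqrt{\delta q}\,T+\sqrt{1-q}\,G$ gives, for $q<1$,
$$D(q)=k(q)+\frac{\delta q}2-I(\lambda(q))=\Psi_\delta(\lambda(q))+(1-\delta)k(q).\tag{16}$$
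If $m/n\to\delta$, then (9) and (13) give $\mathbb Ek(q_{n,m})=O(1)$. In particular, $q_{n,m}<1$ almost surely. Define
$$J_{n,m}=\mathbb E\big[\Psi^*(\delta)-\Psi_\delta(\lambda(q_{n,m}))\big]\ge0.$$

Adopt the convention $F_{n,n}=0$. Let $\bar F_n=\mathbb EF_{n,M_n}$, where $M_n\sim\mathrm{Bin}(n,\delta)$. Deleting one of the $n$ trials at random gives $\bar F_n-\bar F_{n-1}=\mathbb E\Delta_{n,M_n}$, where
$$\Delta_{n,m}=F_{n,m}-\frac mnF_{n-1,m-1}-\Big(1-\frac mn\Big)F_{n-1,m}$$
and terms with zero coefficient are omitted.

Call $m$ *good* if
$$|m-\delta n|\le n^{2/3}\qquad\text{and}\qquad\mathbb Eq_{n-1,m}-\mathbb Eq_{n-1,m-1}\le n^{-1/4}.$$
By Lemma 1, the bound (10) applies along every sequence of good values, hence uniformly over them. Combining it with (13) and (16), we get for good $m$
$$\Delta_{n,m}\le\mathbb ED(q_{n-1,m-1})-\Big(1-\frac mn\Big)\mathbb Ek(q_{n-1,m-1})+o(1)=\Psi^*(\delta)-J_{n-1,m-1}+o(1).$$

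The other values of $m$ contribute at most $o(1)$ to $\mathbb E\Delta_{n,M_n}$:

- The first condition fails with probability at most $2e^{-2n^{1/3}}$, and $\Delta_{n,m}\le c_0n$ always.
- The second condition fails for at most $n^{1/4}$ values, since $\mathbb Eq_{n-1,m}$ is nondecreasing and lies in $[0,1]$. Each value has probability $O(n^{-1/2})$. By (9), $\Delta_{n,m}$ is bounded above by a constant when the first condition holds.

Let $J_n$ be the minimum of $J_{n-1,m-1}$ over good $m$. For large $n$, we obtain
$$\bar F_n-\bar F_{n-1}\le\Psi^*(\delta)-J_n/2+o(1).$$

**Step 2: consequences.** Lemma 3 gives $\liminf\bar F_n/n\ge\Psi^*(\delta)$. Summing the recursion then shows that $\bar F_n/n\to\Psi^*(\delta)$ and that $J_n\to0$ in the Cesàro sense.

Since $F_{n,m}$ is nondecreasing in $m\le n-1$, we may compare it with the binomial average at any $\delta'>\delta$. By the continuity of $\Psi^*$ and Lemma 3,
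$$F_{n,m}/n\to\Psi^*(\delta)\quad\text{whenever }m/n\to\delta.\tag{17}$$

The Cesàro convergence provides $n'\le n$ and $m'$ with $n'/n\to1$, $m'/n\to\delta$ and $J_{n',m'}\to0$. Then $\lambda(q_{n',m'})$ approaches the set of maximizers of $\Psi_\delta$ in probability. If $\underline\lambda(\delta)$ denotes the smallest maximizer, this gives
$$\liminf\mathbb Eq_{n',m'}\ge\frac{\underline\lambda(\delta)}{\underline\lambda(\delta)+\delta}.\tag{18}$$

**Step 3: identification of the limit.** Now let $m/n\to\delta$, where $\Psi_\delta$ has a unique maximizer. Take $(n',m')$ from Step 2 at some $\delta'<\delta$. For large $n$, (9) and monotonicity in $m$ give
$$\bar q_{n,m}(0)\ge\bar q_{n',\,m-(n-n')}(0)\ge\bar q_{n',m'}(0).$$
Apply (18) and let $\delta'\uparrow\delta$. This gives $\liminf\mathbb Eq_{n,m}\ge q_*$.

Next, apply (13) with $j=\lfloor\epsilon n\rfloor$, use (17), and let $\epsilon\downarrow0$. By (8), $\limsup\mathbb Ek(q_{n,m})\le k(q_*)$. Since $k'(q_*)>0$, the two bounds imply
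$$\limsup\mathbb E\big[k(q_{n,m})-k(q_*)-k'(q_*)(q_{n,m}-q_*)\big]\le0.$$
Strict convexity of $k$ forces $q_{n,m}\to q_*$ in probability.

The same holds for $m+1$, so $\mathbb Eq_{n,m+1}-\mathbb Eq_{n,m}\to0$. Lemma 1 then gives $\mathbb E\|\boldsymbol\Gamma_{n,m}\|\to0$. ∎

### B.4. End of the proofs

**Proof of Theorem 3.** The claims about the maximizer were proved in Section B.1. Take $m=n-p$ and $\delta=1-\gamma$. Since $\mathbf v$ is a function of $(L,\omega)$,
$$\mathbb E\Big(\cos\phi-\frac{\mathbf v^{\mathsf T}\mathbb E[\mathbf w|L]}{\|\mathbf v\|}\Big)^2\le\mathbb E\|\boldsymbol\Gamma_{n,m}\|.$$
Proposition 1 therefore gives $\cos\phi=\sqrt{q_*}\cos\theta_f+o_P(1)$. Insert this in (2), with $\|\mathbf t\|^2/n\to\tau^2$ and $\chi^2/n\to1-\gamma$. This proves the description of $\hat{\boldsymbol\beta}$.

Since $q_*<1$, (5) gives
$$S(\hat{\boldsymbol\beta})=\frac{\sqrt{(1-\gamma)q_*}\,\cos\theta_f}{\tau\sqrt{1-q_*\cos^2\theta_f}}+o_P(1).$$
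The main term is continuous and strictly increasing in $\cos\theta_f$. It equals $\sqrt{\lambda_*}$ at $\theta_f=0$. ∎

**Proof of Corollary 2.** By (5), (7) and the law of large numbers, $S(\hat{\boldsymbol\beta}_{\rm LS})\to\sqrt{\lambda_{\rm LS}}$ in probability, where
$$\lambda_{\rm LS}=\frac{1-\gamma}\gamma\Big(\frac1{\operatorname{Var}T}-\frac1{\tau^2}\Big).$$
Comparison with the best affine estimator of $T$ gives $1/\operatorname{mmse}(\lambda_*)\ge\lambda_*+1/\operatorname{Var}T$. By (6), this is the inequality $\lambda_*\ge\lambda_{\rm LS}$.

Equality holds exactly when $\mathbb E[T\mid\sqrt{\lambda_*}T+G]$ is affine. This means that the density of $\sqrt{\lambda_*}T+G$ has an affine logarithmic derivative, so that this variable is Gaussian. By characteristic functions, that happens if and only if $T$ is Gaussian. ∎
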